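\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LC}{\mathcal L}
\newcommand{\SC}{\mathcal S}
\newcommand{\JC}{\mathcal J}
\newcommand{\pop}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mean}{mean}

\title{Estimating $2$-Wasserstein Barycenters of Log-Concave Distributions on the Real Line and the Statistical Price of Structure Preservation}
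\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $2$-Wasserstein barycenter ($2$-WB) of log-concave distributions on the real line is log-concave. We study how well its density can be estimated from $N$ observations of each of $n$ inputs, and whether one should do so by averaging shape-constrained estimates.
Suppose that the scale of every input is at most a fixed multiple of the average scale and that $n\le e^{\sqrt N}$. With no further regularity assumption, the minimax risk in total variation is of order
\[
(nN)^{-2/5}+\frac{\log N}{N\log(nN)},
\]
up to a factor $\log\log N$ that can be dropped unless $n=N^{3/2+o(1)}$. Hence, for $n\le N^{3/2-\varepsilon}$, samples from different inputs give the same rate as $nN$ observations of the barycenter itself.
In contrast, every $2$-WB of separately computed log-concave estimates has worst-case risk at least of order $N^{-2/5}$, whatever $n$ is. The same holds for every $\phi$-unimodal constraint that is preserved by $2$-WBs.
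Among $s$-concavity constraints, the obstruction disappears exactly when preservation fails. For log-concave inputs on $[0,1]$ with $1$-Lipschitz log-densities and polynomially many samples $n\ge N^{4/3}$, the best $2$-WB of $s$-concave estimates has risk of order $N^{-2/5}$ if $-2\le s\le0$, and $N^{-(2s+2)/(3s+1)}$ up to logarithmic factors if $s<-2$.
Our proofs work with quantile densities, which are linear under $2$-WBs and control total variation.
\end{abstract}

\section{Introduction}

In many studies each unit carries a whole distribution, and the units are summarized by a Fr\'echet mean. For distributions $\kappa_1,\dots,\kappa_n$ on $\R$ with finite variances, the \emph{$2$-Wasserstein barycenter} ($2$-WB) $\bar\mu$ minimizes $\sum_iW_2^2(\mu,\kappa_i)$ over $\mu$ \cite{AC}. Its quantile function (q.f.) is
\begin{equation}\label{eq:WB}
Q_{\bar\mu}=\frac1n\sum_{i=1}^nQ_{\kappa_i}.
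\end{equation}
We use \eqref{eq:WB} as the definition when variances are infinite.

Zobel and Munk \cite{ZM} determined which constraints of concavity type on the density, called $\phi$-unimodality, survive this operation. Such families are called \emph{$2$-WB convex}. The log-concave family is one of them, and the family of $s$-concave densities is one exactly for $s\ge-2$. As an application, they point out that the $2$-WB of shape-constrained density estimates then has the required shape automatically \cite[Section~1.9]{ZM}. This leaves two questions. How accurately can the density of $\bar\mu$ be estimated at all? And does averaging constrained estimates achieve that accuracy?

\subsection{The sampling model}

We observe independent variables $X_{ij}\sim\kappa_i$, $i\le n$, $j\le N$, and call $X_i=(X_{ij})_{j\le N}$ the $i$th sample. The loss is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, which is half the $L^1$ distance of the densities when these exist.

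If $Q_\mu$ is locally absolutely continuous, its derivative $q_\mu$ is the \emph{quantile density} of $\mu$. Let $\LC$ be the set of absolutely continuous log-concave distributions on $\R$. We measure the scale of $\mu\in\LC$ by $\sigma(\mu)=q_\mu(1/2)$, the reciprocal of the density at the median. For $B\ge1$, put
\[
\LC_{n,B}=\Big\{\kappa\in\LC^n:\ \max_i\sigma(\kappa_i)\le\frac Bn\sum_i\sigma(\kappa_i)\Big\},\qquad
R(n,N)=\inf_{\hat\mu}\sup_{\kappa\in\LC_{n,B}}\E\TV(\hat\mu,\bar\mu).
\]
The locations and the supports of the inputs are unrestricted. Their densities may jump or vanish at the ends of the support.

\subsection{Minimax estimation of log-concave $2$-WBs}

Our first theorem answers the first question.

\begin{theorem}\label{thm:minimax}
Let $B\ge1$, $N\ge3$ and $1\le n\le e^{\sqrt N}$. With constants $c,C>0$ depending only on $B$,
\begin{align}
R(n,N)&\ge c\Big[(nN)^{-2/5}+\frac{\log N}{N\log(nN)}\Big],\label{eq:low}\\
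R(n,N)&\le C\Big[(nN)^{-2/5}+\frac1N\log\Big(1+\frac{\log N}{\log(e+nN^{-3/2})}\Big)\Big].\label{eq:up}
\end{align}
The upper bound is attained by an estimator with values in $\LC$ that does not depend on $B$.
\end{theorem}

For fixed $\varepsilon>0$, the two bounds have the same order if $n\le N^{3/2-\varepsilon}$ or $n\ge N^{3/2+\varepsilon}$. In between, their ratio is $O(\log\log N)$. In the first range, the rate is that of log-concave density estimation from $nN$ observations, although no observation need come from $\bar\mu$. In the second, it stays at $1/N$ as long as $n$ is polynomial in $N$.

For population barycenters the bounds match throughout. Let $\mathfrak M_B$ be the set of laws $\pop$ of a random $\kappa\in\LC$ such that $\sigma^*=\E\sigma(\kappa)<\infty$, $\sigma(\kappa)\le B\sigma^*$ almost surely, and $\Var(\mean\kappa)\le(B\sigma^*)^2$. The $2$-WB $\mu^*$ of $\pop$ has q.f.\ $\E Q_\kappa$.

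\begin{theorem}\label{thm:pop}
Let $B\ge1$, $N\ge3$, $1\le n\le e^{\sqrt N}$, and let $\kappa_1,\dots,\kappa_n$ be drawn independently from $\pop$. Up to constants depending only on $B$,
\[
\inf_{\hat\mu}\sup_{\pop\in\mathfrak M_B}\E\TV(\hat\mu,\mu^*)\asymp\frac1{\sqrt n}+\frac{\log N}{N\log(nN)}.
\]
\end{theorem}

In this range, the density of $\mu^*$ can therefore be estimated at the parametric rate exactly when $N\gtrsim\sqrt n$.

\subsection{$2$-WBs of shape-constrained estimates}

A density $f$ is \emph{$s$-concave} if its support is an interval in whose interior $\operatorname{sgn}(s)f^s$ is concave. The cases $s=0$ and $s=-\infty$ stand for log-concavity and unimodality. Let $\SC_s$ be the corresponding family in the extended sense of \cite{ZM}, which allows an atom at the mode in some cases. These families grow as $s$ decreases. For $s\in[-\infty,-2]$, put
\[
\alpha=\frac1{-1-s}\in[0,1].
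\]
By \cite[Theorems 1.4 and 1.11, Example 3.6]{ZM}, $\mu\in\SC_s$ if and only if $\mu$ has a quantile density such that $q_\mu^{1/\alpha}$ is convex, or such that $q_\mu$ is quasi-convex if $\alpha=0$.

Every $2$-WB convex $\phi$-unimodal family is contained in $\SC_{-2}$, the family of convex quantile densities. Indeed, by \cite[Theorem 1.13]{ZM}, its quantile densities satisfy $q(\frac{u+v}2)\le M(q(u),q(v))$ for a symmetric concave mean $M$, and such a mean satisfies $M(x,y)\le M(\frac{x+y}2,\frac{x+y}2)=\frac{x+y}2$.

\begin{definition}
An \emph{$\SC_s$-average} is the $2$-WB of estimates $\hat\nu_1,\dots,\hat\nu_n\in\SC_s$, where $\hat\nu_i$ is computed from $X_i$ and independent auxiliary randomness. The rule may depend on $i$, $n$ and $N$.
\end{definition}

Let $\LC_0$ be the set of distributions on $[0,1]$ whose log-density is concave and $1$-Lipschitz. Then $\LC_0^n\subset\LC_{n,e^2}$. Define
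\[
R_s(n,N)=\inf_{\hat\mu\ \text{an $\SC_s$-average}}\ \sup_{\kappa\in\LC_0^n}\E\TV(\hat\mu,\bar\mu).
\]
The answer to the second question is negative, and the rate changes at the threshold found in \cite{ZM}.

\begin{theorem}\label{thm:price}
Let $N\ge3$. There are $c,C>0$ depending only on $s$ such that the following holds.
\begin{enumerate}[a)]
\item If $-2\le s\le0$, then $cN^{-2/5}\le R_s(n,N)\le CN^{-2/5}$ for every $n\ge1$.
\item If $-\infty\le s<-2$ and $1\le n\le e^{\sqrt N}$, then
\[
c\,(N\log2n)^{-\frac2{3+2\alpha}}\le R_s(n,N)\le C\Big[\Big(\frac{N}{\log N}\Big)^{-\frac2{3+2\alpha}}+\frac1{\sqrt n}\Big].
\]
\end{enumerate}
Both lower bounds hold even under the restriction $\kappa_1=\dots=\kappa_n$.
\end{theorem}

The lower bound in a), taken with $s=-2$, covers estimates in any $2$-WB convex $\phi$-unimodal family. In particular, averaging log-concave maximum likelihood estimates \cite{DR} or log-concave Wasserstein projections \cite{MW} cannot beat the optimal worst-case rate for a single sample. No tuning or bias correction that keeps each estimate log-concave changes this. Table~\ref{tab} compares the rates.

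\begin{table}[ht]
\centering
\caption{Best worst-case risk over $\LC_0^n$ for $N^2\le n\le N^A$, $A$ fixed, up to logarithmic factors.}\label{tab}
\begin{tabular}{lll}\toprule
constraint & preserved by $2$-WBs & risk\\\midrule
$s$-concave before averaging, $-2\le s\le0$ & yes & $N^{-2/5}$\\
$s$-concave before averaging, $-\infty<s<-2$ & no & $N^{-(2s+2)/(3s+1)}$\\
unimodal before averaging & no & $N^{-2/3}$\\
log-concave after averaging & yes & at most $N^{-1}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Prior work}

Preservation of log-concavity for two inputs is due to Matsuda and Wong \cite{MW} and to Malamut, see \cite[Section 1.7]{ZM}. For $n=1$, the rate $N^{-2/5}$ is classical, see \cite{KS} for the Hellinger loss.

Estimation of univariate $2$-WBs from samples has mostly been studied at the level of q.f.s \cite{PZ,BGKL,ZhM}. Peng, Stijven, Wang and Gilbert \cite{PSWG} treat sparse sampling. The work closest to Theorems~\ref{thm:minimax} and~\ref{thm:pop} is \cite{Three}. It finds minimax rates for the population barycenter over an unrestricted class and over classes of regular densities, with three sampling regimes. The effective sample size $N\log n$ already appears there, and earlier for binomial mixtures \cite{VKVK}. Bounds on q.f.s alone do not control total variation. Here we estimate the density under a shape constraint only, and we also treat fixed inputs, where no term $n^{-1/2}$ hides the gain from pooling. The factor $\log N$ in our rates comes from densities that vanish at the boundary. Smoothed estimation of barycenters is studied in \cite{LZC}.

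Banerjee, Durot and Sen \cite{BDS} showed that averaging isotonic estimators improves pointwise behavior at the expense of maximal risk. General lower bounds on the bias--variance trade-off are given in \cite{DSH}. Theorem~\ref{thm:price} is in their spirit, but the only restriction it places on the individual estimators is their shape. We know of no earlier result of this form.

Several tools are standard. Our unbiased statistics are linear combinations of sample L-moments \cite{Hos}, and our kernel is a Jackson kernel. The lower bounds use hypercubes and pairs of mixtures as in \cite[Chapter 2]{Tsy}.

\subsection{Structure of the paper}

Section~\ref{sec:tv} relates total variation to quantile densities. Section~\ref{sec:upper} proves the upper bounds of Theorems~\ref{thm:minimax} and~\ref{thm:pop}. Theorem~\ref{thm:price} is proved in Section~\ref{sec:price}, and the remaining lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses the results, and the Appendix contains three auxiliary proofs. Constants $c,C$ may change from line to line. They never depend on $n$, $N$ or the inputs.

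\section{Total variation and quantile densities}\label{sec:tv}

\subsection{Log-concave quantile densities}

Let $\mu\in\LC$ have density $f$, q.f.\ $Q$ and scale $\sigma$. The function $I=f\circ Q$ is positive and concave on $(0,1)$ \cite{Bob}, so $q=1/I$ is convex. Moreover, $I(u)/u$ is non-increasing and $I(u)/(1-u)$ is non-decreasing. With $q'$ the right derivative, this gives
\begin{equation}\label{eq:q}
\frac{q(v)}{q(u)}\le\max\Big\{\frac uv,\frac{1-u}{1-v}\Big\},\qquad-\frac1u\le\frac{q'(u)}{q(u)}\le\frac1{1-u}.
\end{equation}
Throughout, $w(u)=u(1-u)$ and $g=wq$. From \eqref{eq:q} we obtain
\begin{equation}\label{eq:g}
\frac{g(v)}{g(u)}\le\max\Big\{\frac vu,\frac{1-v}{1-u}\Big\}\le1+\frac{|v-u|}{w(u)},\qquad q\ge\frac\sigma2,\qquad g\le\frac\sigma2.
\end{equation}
Integrating $q\le\sigma/(2w)$ shows that the variance of $\mu$ is at most $C\sigma^2$.

By \cite[Theorem 1.2, Corollaries 1.14 and 1.15]{ZM}, the barycenters $\bar\mu$ and $\mu^*$ belong to $\LC$ and have quantile densities $\bar q=\frac1n\sum_iq_{\kappa_i}$ and $q^*=\E q_\kappa$. So \eqref{eq:q} and \eqref{eq:g} apply to them as well.

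\subsection{Two comparison inequalities}

\begin{lemma}\label{lem:tv}
Let $\mu\in\LC$, and let $\nu$ have a quantile density and a finite mean. Then
\[
\TV(\mu,\nu)\le5\int_0^1\Big|\frac{q_\nu}{q_\mu}-1\Big|\dd u+\frac{4\,|\mean\nu-\mean\mu|}{\sigma(\mu)}.
\]
\end{lemma}

\begin{proof}
Assume that the right-hand side is finite. For a Borel set $A$, substitution gives $\mu(A)\ge\int\one_A(Q_\nu)f(Q_\nu)q_\nu\dd u$. Hence
\[
\nu(A)-\mu(A)\le\int_0^1|1-Iq_\nu|\dd u+\int_0^1(I-f\circ Q_\nu)_+\,q_\nu\dd u.
\]
Let $I^*=\sup I\le2/\sigma$ and $\Delta=Q_\nu-Q$. For $0<\lambda<I^*$, write $\{I>\lambda\}=(a_\lambda,b_\lambda)$. Since $f>\lambda$ on $(Q(a_\lambda),Q(b_\lambda))$, the last integral equals
\[
\int_0^{I^*}\big|\{x\in(Q_\nu(a_\lambda),Q_\nu(b_\lambda)):f(x)\le\lambda\}\big|\dd\lambda\le\int_0^{I^*}\big(|\Delta(a_\lambda)|+|\Delta(b_\lambda)|\big)\dd\lambda,
\]
with one-sided limits at $0$ and $1$. By Fubini's theorem,
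\[
\Delta(a)=\mean\nu-\mean\mu+\int_0^1(v-\one_{v>a})(q_\nu-q)(v)\dd v.
\]
It therefore suffices to show $\int_0^{I^*}|v-\one_{v>a_\lambda}|\dd\lambda\le2I(v)$, and the same for $b_\lambda$.

The levels $\lambda\le I(v)$ contribute at most $I(v)$. For $\lambda>I(v)$, the nested intervals $(a_\lambda,b_\lambda)$ all lie on one side of $v$. If they lie to the right, the integrand is $v$, and $vI^*\le I(v)$ because $I(u)/u$ is non-increasing. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:rev}
Let $q_\mu$ be positive, bounded by $\Lambda$ and $\Lambda$-Lipschitz on $[0,1]$. Let $\nu$ have a quantile density, and let $t=\TV(\mu,\nu)<1/2$. Then $Q_\nu$ maps $(t,1-t)$ into the support of $\mu$, and $\int_t^{1-t}|q_\nu-q_\mu|\dd u\le3\Lambda t$.
\end{lemma}

\begin{proof}
The function $S=F_\mu\circ Q_\nu$ is non-decreasing and locally absolutely continuous, and $|S(u)-u|\le t$. It maps the uniform distribution to one within total variation $t$ of the uniform distribution. For $A=\{S'<1\}$, this gives $|A|\le|S(A)|+t\le\int_AS'+t$, that is, $\int(1-S')_+\le t$. Since $\int S'\le1$, we get $\int|S'-1|\le2t$. On $(t,1-t)$ we have $0<S<1$, so $Q_\nu=Q_\mu\circ S$ and $|q_\nu-q_\mu|\le\Lambda|S'-1|+\Lambda t$.
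\end{proof}

\section{A log-concave estimator of the $2$-WB}\label{sec:upper}

We estimate a polynomial approximation of $w\bar q$ without bias and impose log-concavity only at the end.

\subsection{Spacings}

Let $D_j=X_{(j+1)}-X_{(j)}$, $1\le j<N$, be the spacings of a sample of size $N$ from $\mu\in\LC$. Write $b_{N,j}(v)=\binom Njv^j(1-v)^{N-j}$. As $D_j$ is the length of the set of points with exactly $j$ observations to their left, $\E D_j=\int_0^1b_{N,j}\,q\dd v$. A polynomial $H$ of degree at most $N$ with $H(0)=H(1)=0$ can be written as $H=\sum_{j=1}^{N-1}H_jb_{N,j}$, and then
\begin{equation}\label{eq:unb}
S(H)=\sum_{j=1}^{N-1}H_jD_j\qquad\text{satisfies}\qquad\E S(H)=\int_0^1Hq\dd v.
\end{equation}
For upper bounds on the variance, log-concave spacings behave as if they were uncorrelated.

\begin{lemma}\label{lem:spacings}
There is an absolute constant $C$ such that, for all $\mu\in\LC$ and real $H_1,\dots,H_{N-1}$,
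\[
\Var\Big(\sum_jH_jD_j\Big)\le\frac C{N^2}\sum_jH_j^2\,q(j/N)^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:spacings}. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$.

\begin{lemma}\label{lem:bern}
If $H=\sum_{j=0}^MH_jb_{M,j}$ has degree at most $k\le M/2$, then $\sum_jH_j^2\le(M+1)e^{4k^2/M}\int_0^1H^2$.
\end{lemma}

\begin{proof}
The Durrmeyer operator $\mathcal DG=(M+1)\sum_j\langle G,b_{M,j}\rangle b_{M,j}$ satisfies $\mathcal DP_l=\lambda_lP_l$ with $\lambda_l=\prod_{i=1}^l\frac{M+1-i}{M+1+i}$ for $l\le M$ \cite{Der}. Thus $H=\mathcal DG$ for $G=\sum_{l\le k}\lambda_l^{-1}\langle H,P_l\rangle P_l$, and $H_j=(M+1)\langle G,b_{M,j}\rangle$. It follows that $\sum_jH_j^2=(M+1)\langle H,G\rangle\le(M+1)\lambda_k^{-1}\int H^2$. Finally, $\lambda_k^{-1}\le\prod_{i\le k}(1+4i/M)\le e^{4k^2/M}$.
\end{proof}

\subsection{Bias and variance on dyadic blocks}

\begin{lemma}\label{lem:kernel}
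For every $k\ge1$ there is a symmetric polynomial $K=K_k$ on $[0,1]^2$, of degree at most $k$ in each variable, such that $0\le K\le(k+1)^2$ and $K(u,\cdot)$ is a probability density. If $V_u$ has this density, then
\[
|\E V_u-u|\le\frac C{k^2},\qquad\E(V_u-u)^2\le C\Big(\frac{w(u)}{k^2}+\frac1{k^4}\Big),\qquad\int_0^1K(u,v)^2\dd v\le\frac{Ck}{\sqrt{w(u)}}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. Let $S_i$ be the statistic \eqref{eq:unb} for the $i$th sample. Define
\[
\hat g_k(u)=\frac1n\sum_{i=1}^nS_i\big(wK_k(u,\cdot)\big),\qquad J_\ell=\{u:2^{-\ell-1}<\min(u,1-u)\le2^{-\ell}\},\quad\ell\ge1.
\]

\begin{lemma}\label{lem:block}
Let $\kappa\in\LC_{n,B}$, $g=w\bar q$, $2^\ell\le k^2$ and $k+1\le N/4$. With an absolute constant $C_0$,
\[
\E\int_{J_\ell}\Big|\frac{\hat g_k}g-1\Big|\dd u\le\frac C{k^2}+Ce^{C_0k^2/N}\Big(\frac{k\,2^{-\ell/2}}{nN}\Big)^{1/2}.
\]
\end{lemma}

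\begin{proof}
\emph{Bias.} By \eqref{eq:unb}, $\E\hat g_k(u)=\E g(V_u)$. Put $b(u)=\E g(V_u)/g(u)-1$ and
\[
A=\{u:2^{-\ell-2}\le\min(u,1-u)\le2^{1-\ell}\}.
\]
On $A$ we have $w\asymp2^{-\ell}$ and $\E(V_u-u)^2\le Cw(u)/k^2$. Convexity of $\bar q$ gives
\[
\E g(V_u)\ge\bar q(u)\,\E w(V_u)+\bar q'(u)\,\E[w(V_u)(V_u-u)].
\]
By Lemma~\ref{lem:kernel}, for $u\in A$ the first expectation on the right is $w(u)+O(k^{-2})$ and the second is $O(w(u)k^{-2})$. Since $|\bar q'|\le\bar q/w$, we obtain
\begin{equation}\label{eq:neg}
b\ge-C2^\ell k^{-2}\quad\text{on }A.
\end{equation}

Choose a $2^{\ell+2}$-Lipschitz function $\chi$ with $\one_{J_\ell}\le\chi\le\one_A$. With $r=g(v)/g(u)$, the symmetry of $K$ yields
\[
\int\chi b\dd u=\frac12\iint K(u,v)\big[\chi(u)(r-1)+\chi(v)(r^{-1}-1)\big]\dd u\dd v.
\]
The bracket is symmetric in $u,v$. If $\chi(u)\ge\chi(v)$, write it as
\[
\chi(v)(r+r^{-1}-2)+(\chi(u)-\chi(v))(r-1).
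\]
By \eqref{eq:g} and $r+r^{-1}-2\le(\max\{r,r^{-1}\}-1)^2$, this is at most $C4^\ell(u-v)^2\one_A(u)$. Hence
\[
\int\chi b\dd u\le C4^\ell\int_A\E(V_u-u)^2\dd u\le Ck^{-2}.
\]
Together with \eqref{eq:neg}, this gives $\int_{J_\ell}|b|\le\int\chi b+2\int\chi b_-\le Ck^{-2}$.

\emph{Variance.} Rescale so that $\sigma(\bar\mu)=1$. By reflection, it suffices to treat $u\in J_\ell$ with $u\le1/2$. Write $K(u,\cdot)=\sum_{j=1}^{N-1}a_jb_{N-2,j-1}$. Then
\[
w(v)K(u,v)=\sum_j\frac{N}{N-1}w(j/N)\,a_j\,b_{N,j}(v),\qquad vK(u,v)=\sum_j\frac{j}{N-1}\,a_j\,b_{N-1,j}(v).
\]
By \eqref{eq:g}, the functions $g_i=wq_{\kappa_i}$ satisfy $\frac1n\sum_ig_i(v)^2\le Bg(v)\le Bg(u)(2+v^2/u^2)$. Lemmas~\ref{lem:spacings} and~\ref{lem:bern} therefore give
\[
\Var\hat g_k(u)\le\frac{Cg(u)}{nN^2}\sum_ja_j^2\Big(1+\frac{(j/N)^2}{u^2}\Big)\le\frac{Cg(u)e^{2C_0k^2/N}}{nN}\int_0^1K(u,v)^2\Big(1+\frac{v^2}{u^2}\Big)\dd v.
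\]
Use $v^2\le2u^2+2(v-u)^2$ and Lemma~\ref{lem:kernel}. The integral is at most $C(ku^{-1/2}+u^{-1})\le Cku^{-1/2}$. Since $g(u)\ge u/4$, the standard deviation of $\hat g_k(u)/g(u)$ is at most $Ce^{C_0k^2/N}(k/(nN))^{1/2}u^{-3/4}$. Integration over $J_\ell$ finishes the proof.
\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:pop}}

\begin{proof}[Proof of \eqref{eq:up}]
We may assume that $N$ is large, since otherwise $n$ is bounded too. Put $L=\log(e+nN^{-3/2})$ and fix $c_0>0$ with $2C_0c_0^2\le1/200$. Define
\[
\ell_*=\big\lfloor\log_2\min\{(nN)^{2/5},c_0^2NL\}\big\rfloor,\qquad k_\ell=\Big\lceil\min\big\{(nN)^{1/5}2^{\ell/4},\ c_0\sqrt{N(L+\ell)}\big\}\Big\rceil.
\]
Then $\ell_*\le C\log N$, and $2^\ell\le k_\ell^2\le CN^{3/2}$ for $\ell\le\ell_*$. So Lemma~\ref{lem:block} applies to these blocks.

Let $\nu$ have quantile density $(\hat g_{k_\ell})_+/w$ on $J_\ell$ for $\ell\le\ell_*$ and $0$ elsewhere. Let its mean be the average of all observations. That average is unbiased for $\mean\bar\mu$ and has variance at most $C\sigma(\bar\mu)^2/(nN)$. By Lemmas~\ref{lem:tv} and~\ref{lem:block},
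\[
\E\TV(\nu,\bar\mu)\le C\Big[(nN)^{-1/2}+2^{-\ell_*}+\sum_{\ell\le\ell_*}k_\ell^{-2}+\sum_{\ell\le\ell_*}e^{(L+\ell)/200}\Big(\frac{k_\ell2^{-\ell/2}}{nN}\Big)^{1/2}\Big].
\]
The first three terms are at most $C(nN)^{-2/5}+\frac CN\sum_{\ell\le\ell_*}(L+\ell)^{-1}$, which is bounded by the right-hand side of \eqref{eq:up}.

It remains to bound the last sum by $C(nN)^{-2/5}$. If $n\le N^{3/2}$, use $L\le2$ and $k_\ell\le2(nN)^{1/5}2^{\ell/4}$. If $x=nN^{-3/2}>1$, use $e^L\le4x$ and $k_\ell\le C\sqrt{N(L+\ell)}$. The sum is then at most
\[
CL^{1/4}x^{1/200-1/2}N^{-1}\le Cx^{-2/5}N^{-1}=C(nN)^{-2/5}.
\]

Finally, fix a sequence that is dense in $(\LC,\TV)$. Let $\hat\mu$ be its first member whose distance from $\nu$ is within $1/(nN)$ of the infimum. Because $\bar\mu\in\LC$,
\begin{equation}\label{eq:proj}
\TV(\hat\mu,\bar\mu)\le2\TV(\nu,\bar\mu)+\frac1{nN},
\end{equation}
and $\hat\mu$ is the required estimator.
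\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pop}]
By \eqref{eq:g}, $\E q_\kappa^2\le B\sigma^*q^*/(2w)\le B(q^*)^2/w$. So $\E|\bar q/q^*-1|\le(B/(nw))^{1/2}$, and Lemma~\ref{lem:tv} gives $\E\TV(\bar\mu,\mu^*)\le Cn^{-1/2}$.

By Chebyshev's inequality, $\sigma(\bar\mu)\ge\sigma^*/2$ with probability at least $1-4B/n$. On this event $(\kappa_i)\in\LC_{n,2B}$, and we apply \eqref{eq:up} conditionally on the inputs. Its right-hand side is $O(n^{-1/2})$ if $n\le N^{7/4}$ and $O(\log N/(N\log(nN)))$ otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{sec:price}

The local curvature of a quantile density is linear under $2$-WBs. For an $\SC_s$-average it is therefore a sum of independent terms, and the shape constraint restricts these terms.

\subsection{Curvature functionals}

Fix a small $\varepsilon>0$. In the lower bounds below, $C$ and $O(\cdot)$ involve absolute constants only. Let $m\ge8$ be an integer and $h=1/m$.

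Take a smooth $\beta$ with $0\le\beta\le1$, supported in $(\frac38,\frac58)$ and equal to $1$ on $[\frac7{16},\frac9{16}]$. There is a smooth $\psi$ supported in $(0,1)$ with $\psi''(x)=\frac12\beta(x+\frac14)-\beta(x)+\frac12\beta(x-\frac14)$. For $\theta\in[0,1]^m$, let $\kappa_\theta$ have density $e^{-V_\theta}$ on $[0,1]$, where
\[
V_\theta(x)=\frac{\varepsilon x^2}2+\varepsilon h^2\sum_{j=0}^{m-1}\theta_j\psi(x/h-j)+\text{const}.
\]
Then $V_\theta''\ge0$ and $|V_\theta'|\le2\varepsilon$, so $\kappa_\theta\in\LC_0$. Within distance $h/16$ of $x_j=(j+\frac12)h$, we have $V_\theta''=\varepsilon(1-\theta_j)$. The q.f.\ $Q_\theta$ and the quantile density $q_\theta$ satisfy
\[
|Q_\theta-Q_0|\le C\varepsilon h^2,\qquad q_\theta=1+O(\varepsilon),\qquad q_\theta''=\big((V_\theta''+2V_\theta'^2)\circ Q_\theta\big)\,q_\theta^3.
\]
Let $\JC=\{j:x_j\in[\frac14,\frac34]\}$, so that $|\JC|\ge m/4$. Fix a smooth probability density $\chi$ supported in $[-\frac1{64},\frac1{64}]$. For $j\in\JC$, put
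\[
\chi_j(u)=\frac1h\chi\Big(\frac{u-Q_0^{-1}(x_j)}h\Big),\qquad Z_j(\nu)=\int_0^1\chi_j''\,q_\nu\dd u.
\]
For small $\varepsilon$, the supports of the $\chi_j$ are disjoint subsets of $[\frac3{16},\frac{13}{16}]$, and $|Q_\theta-x_j|\le h/16$ on the support of $\chi_j$. Integration by parts gives
\begin{equation}\label{eq:Z}
Z_j(\kappa_\theta)=\varepsilon(1-\theta_j)+O(\varepsilon^2),\qquad Z_j(\nu)\ge0\quad\text{for }\nu\in\SC_{-2}.
\end{equation}

\begin{lemma}\label{lem:besov}
If $s\le-2$ and $\nu\in\SC_s$, then $\sum_{j\in\JC}|Z_j(\nu)|\le Ch^{\alpha-2}\big(Q_\nu(\frac{15}{16})-Q_\nu(\frac1{16})\big)$.
\end{lemma}

\begin{proof}
The function $q=q_\nu$ is quasi-convex, so $q\ge q(u)$ on one whole side of any point $u$. Hence $\sup_{[1/8,7/8]}q\le16(Q_\nu(\frac{15}{16})-Q_\nu(\frac1{16}))$. By homogeneity we may assume that this supremum is $1$.

Let $\operatorname{var}$ denote variation on $[\frac3{16},\frac{13}{16}]$. Integrating by parts once or twice shows that $\sum_j|\int\chi_j''p|$ is bounded by $Ch^{-2}\operatorname{var}(p)$ and, for Lipschitz $p$, by $Ch^{-1}\operatorname{var}(p')$. As $\operatorname{var}(q)\le2$, this settles $\alpha=0$.

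For $\alpha>0$, put $\varphi=\max\{q^{1/\alpha},h\}$, so that $q=\varphi^\alpha-(h^\alpha-q)_+$. The last term has variation at most $2h^\alpha$. The function $\varphi$ is convex, and $|\varphi'|\le16$ on $[\frac3{16},\frac{13}{16}]$. Also, $\varphi^{\alpha-1}$ is quasi-concave and at most $h^{\alpha-1}$. Thus $(\varphi^\alpha)'=\alpha\varphi^{\alpha-1}\varphi'$ has variation at most $Ch^{\alpha-1}$. Both parts contribute $O(h^{\alpha-2})$.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $s\le-2$ and let $\varepsilon$ be small enough. Suppose that an $\SC_s$-average $\hat\mu$ has risk at most $\varepsilon^4h^2$ whenever all inputs equal the same $\kappa_\theta$. Then there are $j\in\JC$ and $(\theta_l)_{l\ne j}$ with the following property. Let $\PP_t$ denote probability when $\theta_j=1-t$, and put $\zeta_i=Z_j(\hat\nu_i)/(n\varepsilon)$. For each $t\in\{0,\frac12,1\}$, with $\PP_t$-probability at least $1-\varepsilon$,
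\begin{equation}\label{eq:cell}
\Big|\sum_i\zeta_i-t\Big|\le C\varepsilon\qquad\text{and}\qquad\sum_i|\zeta_i|\le\varepsilon^{-3}h^{\alpha-1}.
\end{equation}
\end{lemma}

\begin{proof}
Draw $\theta\in\{0,\frac12,1\}^m$ and $j\in\JC$ uniformly and independently. The event $\TV(\hat\mu,\kappa_\theta)<\frac1{16}$ has probability at least $1-16\varepsilon^4$. On it, Lemma~\ref{lem:rev} gives
\[
\frac1{|\JC|}\sum_j|Z_j(\hat\mu)-Z_j(\kappa_\theta)|\le Ch^{-2}\TV(\hat\mu,\kappa_\theta),\qquad Q_{\hat\mu}(\tfrac{15}{16})-Q_{\hat\mu}(\tfrac1{16})\le1.
\]
By Lemma~\ref{lem:besov} and \eqref{eq:WB}, the second inequality implies that the average of $\sum_i|\zeta_i|$ over $j$ is at most $Ch^{\alpha-1}/\varepsilon$.

By Markov's inequality, outside an event of probability $C\varepsilon^2$ we have both $|Z_j(\hat\mu)-Z_j(\kappa_\theta)|\le\varepsilon^2$ and $\sum_i|\zeta_i|\le\varepsilon^{-3}h^{\alpha-1}$. For some $j$ and $(\theta_l)_{l\neq j}$, the conditional failure probability is thus at most $3C\varepsilon^2\le\varepsilon$ for each value of $\theta_j$. Now use $Z_j(\hat\mu)=\varepsilon\sum_i\zeta_i$ and \eqref{eq:Z}.
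\end{proof}

Under $\PP_t$, one observation has density
\begin{equation}\label{eq:expfam}
f_t=f_0\,e^{tT-A(t)},\qquad T(x)=\varepsilon h^2\psi(x/h-j),\qquad A''(t)=\Var_tT\le C\varepsilon^2h^5,\quad t\in[0,1].
\end{equation}

\subsection{The lower bounds}

\begin{proof}[Proof of the lower bound in a)]
It suffices to treat $s=-2$. Take $m=8\lceil N^{1/5}\rceil$, and suppose that the hypothesis of Lemma~\ref{lem:cell} holds. The $\zeta_i$ are independent and nonnegative. Put $a_i(t)=\E_t(1-e^{-\zeta_i})$ and $a(t)=\sum_ia_i(t)$. By \eqref{eq:cell},
\[
\prod_i(1-a_i(t))=\E_te^{-\sum_i\zeta_i}=e^{-t}+O(\varepsilon),\qquad t\in\{0,\tfrac12,1\}.
\]
The product lies between $1-a(t)$ and $e^{-a(t)}$. For small $\varepsilon$ we get $a(0)\le C\varepsilon$, $a(\frac12)\ge\frac13$ and $a(1)\le2$.

On the other hand, \eqref{eq:expfam} and $Nh^5\le1$ give the pointwise bound $f_{1/2}^{\otimes N}\le2(f_0^{\otimes N}f_1^{\otimes N})^{1/2}$. Two applications of the Cauchy--Schwarz inequality yield
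\[
a(\tfrac12)\le2\sum_i\sqrt{a_i(0)a_i(1)}\le2\sqrt{a(0)a(1)}\le C\sqrt\varepsilon.
\]
This is a contradiction for a small absolute $\varepsilon$. Hence the maximal risk exceeds $\varepsilon^4h^2\ge cN^{-2/5}$.
\end{proof}

\begin{proof}[Proof of the lower bound in b)]
Take $m=\lceil C_1(N\log2n)^{1/(3+2\alpha)}\rceil$, with $C_1\ge8$ chosen after $\varepsilon$. Suppose that the hypothesis of Lemma~\ref{lem:cell} holds. Let $\Lambda_i=\sum_{l\le N}\log(f_1/f_0)(X_{il})$ and $x=\log(2n/\varepsilon)$. By \eqref{eq:expfam}, Bernstein's inequality and a union bound,
\[
\max_i|\Lambda_i|\le C\big(Nh^5+\sqrt{Nh^5x}+h^2x\big)\le Ch^{1-\alpha}\big(\sqrt{Nxh^{3+2\alpha}}+xh^{1+\alpha}\big)
\]
with probability at least $1-\varepsilon$ under each of $\PP_0$ and $\PP_1$. Since $\log2n\le2\sqrt N$, the last parenthesis tends to $0$ as $C_1\to\infty$, uniformly in $n$ and $N$. Choose $C_1$ so that the bound is at most $\gamma=\varepsilon^5h^{1-\alpha}$.

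Independently for each $i$, take a maximal coupling of $X_i\sim f_0^{\otimes N}$ and $X_i'\sim f_1^{\otimes N}$. Use the same auxiliary randomness for both, and let $D=\{i:X_i\ne X_i'\}$. Given the unprimed samples and the auxiliary randomness, $i\in D$ has probability $(1-e^{\Lambda_i})_+\le|\Lambda_i|$. So when \eqref{eq:cell} holds and $\max_i|\Lambda_i|\le\gamma$, the conditional mean of $\sum_{i\in D}|\zeta_i|$ is at most $\varepsilon^2$. The same argument applies to the primed variables.

By Markov's inequality, with probability at least $1-6\varepsilon$,
\[
\sum_i\zeta_i=O(\varepsilon),\qquad\sum_i\zeta_i'=1+O(\varepsilon),\qquad\Big|\sum_i(\zeta_i-\zeta_i')\Big|\le\sum_{i\in D}(|\zeta_i|+|\zeta_i'|)\le2\varepsilon.
\]
This is impossible for small $\varepsilon$, so the maximal risk exceeds $\varepsilon^4h^2$.
\end{proof}

\subsection{The upper bounds}

For $s<-2$, averages of $s$-concave distributions can reproduce small oscillations of either sign. Let $\mathcal P$ be the set of functions $p$ on $[0,1]$ with $0<p\le C_2$ such that $p^{1/\alpha}$ is convex, or $p$ is quasi-convex if $\alpha=0$. Let $\omega$ be a smooth even probability density supported in $[-1,1]$, and put $\omega_h=h^{-1}\omega(\cdot/h)$.

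\begin{lemma}\label{lem:hull}
Let $0\le\alpha<1$. There are $c_2,C_2>0$ depending only on $\alpha$ with the following property. Let $0<h\le1$, let $q:[0,1]\to[\frac13,3]$ be convex, and let $\xi\in C^2[0,1]$ satisfy $|\xi^{(l)}|\le c_2h^{1+\alpha-l}$ for $l=0,1,2$. Then $q+\xi$ lies in the $L^1$-closed convex hull of $\mathcal P$.
\end{lemma}

\begin{proof}
The shape condition is invariant under positive multiples. So it suffices to write $q+\xi$ as an integral of bounded positive functions of the required shape against a measure of bounded mass. For $\alpha=0$, use the convex function $q-c_2(2+u)$ and the non-decreasing function $\xi+c_2(2+u)$.

Let $0<\alpha<1$ and $\rho(x)=(h^2+x^2)^{\alpha/2}$. The function $\Phi(u)=\int_{-1}^2\rho(u-a)\dd a$ is bounded on $[0,1]$, and $\Phi''(u)=\rho'(u+1)-\rho'(u-2)\le2$. Put $\Psi(u)=\frac8{\alpha(1-\alpha)}(1+u)^\alpha$. Then $\Psi^{1/\alpha}$ is affine and $\Phi+\Psi$ is concave. Fix $\delta=\delta(\alpha)>0$ with $\delta(\Phi+\Psi)\le\frac16$. We have
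\[
q+\xi=\big[q-\delta(\Phi+\Psi)\big]+\delta\Psi+\delta\int_{-1}^2p_a\dd a,\qquad p_a(u)=\rho(u-a)+\delta^{-1}\xi(u)\,\omega_h(u-a).
\]
The bracket is positive and convex, so its power $1/\alpha$ is convex. In the variable $x=(u-a)/h$, the function $h^{-\alpha}p_a$ is $(1+x^2)^{\alpha/2}$ plus a perturbation of $C^2$-norm $O(c_2/\delta)$ supported in $|x|\le1$. Since $\sqrt{1+x^2}$ is strongly convex there, $p_a$ is positive and $p_a^{1/\alpha}$ is convex when $c_2$ is small.
\end{proof}

For $\mu\in\LC_0$, the quantile density $q$ is convex, takes values in $[\frac13,3]$ and is $e^2$-Lipschitz. We start from the following kernel estimate, constructed in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
Let $N^{-1/3}\le h\le1$. There is an estimator $\hat q\ge0$ with $\int_0^1\hat q=1$, based on $N$ observations, such that for all $\mu\in\LC_0$, with $\xi=\hat q-\E\hat q$,
\begin{enumerate}[a)]
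\item $\|\E\hat q-q\|_1\le Ch^2$ and $\sup_u\E\xi(u)^2\le C/(Nh)$;
\item with probability at least $1-C/N$, $\|\xi^{(l)}\|_\infty\le Ch^{-l}\sqrt{\log N/(Nh)}$ for $l=0,1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:price}]
Assume that $N$ is large. Let $q_i=q_{\kappa_i}$, and let $\hat q_i,\xi_i$ be as in Lemma~\ref{lem:pilot} for the $i$th sample. We construct a quantile density $p_i$ from $\hat q_i$ and let $\hat\nu_i$ have q.f.\ $u\mapsto\int_0^up_i$. By Lemma~\ref{lem:tv}, the $2$-WB $\hat\mu$ of these estimates satisfies
\[
\TV(\hat\mu,\bar\mu)\le C\Big\|\frac1n\sum_i(p_i-q_i)\Big\|_1.
\]
By a projection onto a set we mean the first member of a fixed $L^1$-dense sequence in that set whose distance is within $1/N$ of the infimum.

a) Take $h=N^{-1/5}$, and let $p_i$ be the projection of $\hat q_i$ onto the quantile densities of $\LC_0$. Then $\E\|p_i-q_i\|_1\le2\E\|\hat q_i-q_i\|_1+1/N\le CN^{-2/5}$.

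b) Take $h=C_3(\log N/N)^{1/(3+2\alpha)}$ with $C_3$ large. By Lemmas~\ref{lem:hull} and~\ref{lem:pilot}, $q_i+\xi_i$ lies in the closed convex hull of $\mathcal P$ with probability at least $1-C/N$. Its distance from $\hat q_i$ is at most $Ch^2$. Let $\tilde q_i$ be the projection of $\hat q_i$ onto the finite convex combinations of elements of $\mathcal P$. Both functions have bounded $L^1$-norm, so $\E\|\tilde q_i-\hat q_i\|_1\le Ch^2$.

Draw $p_i\in\mathcal P$ from the components of $\tilde q_i$ according to their weights. Then $\hat\nu_i\in\SC_s$, and
\[
p_i-q_i=(p_i-\tilde q_i)+\xi_i+(\tilde q_i-\hat q_i)+(\E\hat q_i-q_i).
\]
The first two terms are centered, independent over $i$, and have bounded pointwise variance. Their averages contribute $O(n^{-1/2})$. The last two contribute $O(h^2)$.
\end{proof}

\section{Lower bounds for arbitrary estimators}\label{sec:lower}

\subsection{Two populations with nearly the same samples}

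We hide an oscillation of the q.f.\ behind a random shift of the ranks. This is done on order $\log N$ dyadic blocks at once, each of which contributes equally to the loss.

\begin{lemma}\label{lem:two}
Let $N$ be large, $n\le e^{\sqrt N}$ and $M=\lceil\log(nN)\rceil$. There are $\pop_+,\pop_-\in\mathfrak M_1$ with $2$-WBs $\mu_+,\mu_-$, supported on distributions of one common scale, such that
\begin{enumerate}[a)]
\item the laws of the data under $\pop_+$ and $\pop_-$ are within total variation $1/4$;
\item $\TV(\mu_+,\mu_-)\ge c\log N/(NM)$;
\item $\E\TV(\bar\mu,\mu_\pm)\le C\sqrt{M/(nN)}$ under $\pop_\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$ and a smooth $\chi$ supported in $(0,1)$ with $\chi=1$ on $[\frac14,\frac34]$. For $1\le\ell\le\ell_0=\lfloor\frac14\log_2N\rfloor$, put
\[
a=2^{-\ell},\qquad\Delta=\varepsilon(NMa)^{-1/2},\qquad A=\varepsilon\Delta^3,
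\]
suppressing the index $\ell$. For large $N$ we have $Na\ge M$, so $M\Delta\le\varepsilon$. Independently for each $\ell$, draw $j\sim\operatorname{Bin}(M,\frac12)$ and set
\[
\eta(z)=\chi(z)\big[j\Delta\pm(-1)^jA\sin(\pi z/\Delta)\big],\qquad G(y)=y+a\,\eta(y/a-1)\quad\text{for }y\in[a,2a].
\]
Let $G(y)=y$ on the rest of $[0,1]$. Define $\pop_\pm$ as the law of the distribution $\kappa$ with distribution function $G(x^2)$ on $[0,1]$.

Since $\|\eta\|_{C^3}\le C\varepsilon$, the density $f(x)=2xG'(x^2)$ satisfies $(\log f)''=-(1+O(\varepsilon))/x^2$. Hence $\kappa\in\LC$. Also $\sigma(\kappa)=2^{-1/2}$ and $\mean\kappa\in[0,1]$, so $\pop_\pm\in\mathfrak M_1$.

a) The squared observations have density $G'$. Change the sign in one block and one sample at a time, conditioning on the shifts in the other blocks. Let $p^\pm_\tau$ be the density obtained by using $\eta(z)=\chi(z)[\tau\pm A\sin(\pi z/\Delta)]$ in the current block, where $0\le\tau\le M\Delta$. The two mixture densities of the sample differ by
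\[
2^{-M}\sum_{j=0}^M\binom Mj(-1)^j\big[(p^+_{j\Delta})^{\otimes N}-(p^-_{j\Delta})^{\otimes N}\big].
\]
This is an $M$th finite difference, so its $L^1$-norm is at most $2(\Delta/2)^M\sup_{\tau,\pm}\|\partial_\tau^M(p_\tau^\pm)^{\otimes N}\|_1$.

The density $p=p^\pm_\tau\ge\frac12$ is affine in $\tau$. Under $p$, the score $S=\partial_\tau p/p$ has mean zero and variance $v\le Ca$. We have
\[
\partial_\tau^Mp^{\otimes N}=M!\,p^{\otimes N}\sum_{|E|=M}\ \prod_{l\in E}S(y_l),
\]
where $E$ ranges over subsets of $\{1,\dots,N\}$. The products are orthogonal under $p^{\otimes N}$. So the $L^1$-norm of this derivative is at most $M!\binom NM^{1/2}v^{M/2}\le(MNv)^{M/2}$. One sign change therefore costs at most $(C\varepsilon)^M\le e^{-M}$ in total variation. All changes together cost at most $n\ell_0e^{-M}\le\frac14$.

b) Consider $u=a(1+t)$ with $t\in[\frac38,\frac58]$ and $\varsigma=\sin(\pi t/\Delta)\in\{-1,1\}$. There are at least $c/\Delta$ such points, and their signs alternate. Let $t_\pm$ solve $t_\pm\pm A\sin(\pi t_\pm/\Delta)=t$. As $(-1)^j\sin(\pi z/\Delta)=\sin(\pi(z+j\Delta)/\Delta)$, we have
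\[
Q_\kappa(u)=\sqrt{a(1+t_\pm-j\Delta)}\quad\text{under }\pop_\pm.
\]
From $|t_\pm-t|\le A\le\Delta/3$ we get $\varsigma\sin(\pi t_\pm/\Delta)\ge\frac12$, and thus $\varsigma(t_--t_+)\ge A$. Averaging over $j$ gives $\varsigma(Q_{\mu_-}-Q_{\mu_+})(u)\ge cA\sqrt a$.

Every $Q_\kappa$, and hence $Q_{\mu_\pm}$, maps $[a,2a]$ onto $[\sqrt a,\sqrt{2a}]$ with derivative at most $Ca^{-1/2}$. So $\varsigma(F_{\mu_+}-F_{\mu_-})\ge cAa$ at the point $Q_{\mu_+}(u)$. The variation of $F_{\mu_+}-F_{\mu_-}$ on $[\sqrt a,\sqrt{2a}]$ is therefore at least $cAa/\Delta=c\varepsilon^3/(NM)$. Summing over the $\ell_0$ blocks proves b).

c) Let $Q_0(u)=\sqrt u$ and $q_0=Q_0'$. Since $\|\eta\|_{C^1}\le CM\Delta$, on $[a,2a]$ we have $|q_\kappa/q_0-1|\le CM\Delta$ and $|Q_\kappa-Q_0|\le CM\Delta$. Outside the blocks $Q_\kappa=Q_0$. Lemma~\ref{lem:tv} and the independence of the inputs give
\[
\E\TV(\bar\mu,\mu_\pm)\le Cn^{-1/2}\sum_\ell aM\Delta\le C\sqrt{M/(nN)}.\qedhere
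\]
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:minimax} and~\ref{thm:pop}}

\begin{proof}
For large $N$, let $d=\TV(\mu_+,\mu_-)$. By Lemma~\ref{lem:two} a), every estimator satisfies
\begin{equation}\label{eq:lecam}
\max_\pm\PP_{\pop_\pm}\big(\TV(\hat\mu,\mu_\pm)\ge d/2\big)\ge\frac38.
\end{equation}
With Lemma~\ref{lem:two} b), this gives the second term in Theorem~\ref{thm:pop}. For the first term, let $\kappa$ be uniform on $[1,2]$ with probability $p$ and uniform on $[0,1]$ otherwise. The $2$-WB is uniform on $[p,p+1]$. The same two-point argument with $p=\frac12$ and $p=\frac12+\frac1{8\sqrt n}$ gives $cn^{-1/2}$.

We turn to \eqref{eq:low}. When all inputs are equal, the data form one sample of size $nN$. By \eqref{eq:proj}, with arbitrarily small tolerance, any estimator can be made log-concave at the cost of a factor $2$. Theorem~\ref{thm:price} a) for a single sample then gives $R(n,N)\ge c(nN)^{-2/5}$. This proves \eqref{eq:low} for $n\le N^{3/2}$.

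For $n>N^{3/2}$ and large $N$, Lemma~\ref{lem:two} b) and c) give
\[
\PP_{\pop_\pm}\big(\TV(\bar\mu,\mu_\pm)\ge d/4\big)\le C\sqrt{NM^3/n}\le\frac18.
\]
By \eqref{eq:lecam}, $\TV(\hat\mu,\bar\mu)\ge d/4$ with probability at least $\frac14$ under one of the two priors. Both priors are supported in $\LC_{n,1}$, so $R(n,N)\ge d/16$.

If $N$ is bounded, so is $n$, and the first term suffices in both theorems.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Why the two thresholds coincide}

For $s\ge-2$, every estimate has a convex quantile density. Where the truth has almost no curvature, the curvature errors therefore have essentially one sign and cannot cancel. For $s<-2$, the family contains strictly concave quantile densities such as $(1+u)^\alpha$. Functions of this type destroy unimodality in \cite[Example 1.5]{ZM}, and they permit cancellation in Lemma~\ref{lem:hull}. Structure preservation remains useful when it is applied to the target: in Section~\ref{sec:upper}, log-concavity of $\bar\mu$ controls the bias and the tails and justifies the final projection.

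\subsection{Limitations}

We have not removed the factor $\log\log N$ near $n=N^{3/2}$ or the logarithmic gap in Theorem~\ref{thm:price} b). The upper bounds of Theorem~\ref{thm:price} are proved for $\LC_0$ only, while its lower bounds extend to every larger model. The distribution $\nu$ in Section~\ref{sec:upper} is explicit and already attains \eqref{eq:up}, but we make no claim about the cost of computing the projections.

\appendix
\section{Further proofs}

\subsection{Proof of Lemma~\ref{lem:spacings}}\label{app:spacings}

Put $a_j=|H_j|q(j/N)/N$. By R\'enyi's representation \cite{Ren}, we may write $X_{(j)}=Q(U_j)=T(Y_j)$, where
\[
T(y)=Q(1-e^{-y}),\qquad U_j=1-e^{-Y_j},\qquad Y_j=\sum_{i\le j}\frac{E_i}{N-i+1},
\]
and the $E_i$ are independent standard exponential variables. With $t=j/N$, \eqref{eq:q} gives
\[
D_j\le q(t)\Big[t\log\frac{U_{j+1}}{U_j}+(1-t)\log\frac{1-U_j}{1-U_{j+1}}\Big].
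\]
The two logarithms are exponential with means $1/j$ and $1/(N-j)$. Hence $\|H_jD_j\|_2\le Ca_j$. We may therefore discard four terms and assume $H_j=0$ for $j\le4$.

Let $u=1-e^{-y}$. Then $T'(y)=(1-u)q(u)$, and \eqref{eq:q} gives $-T'/u\le T''\le0$ almost everywhere, as well as
\[
T'(Y_j)\le q(t)(1-t)\max\Big\{1,\frac{t(1-U_j)}{(1-t)U_j}\Big\}.
\]
Since $U_j\sim\operatorname{Beta}(j,N-j+1)$, the formulas for beta moments show for $5\le j<N$ that
\[
\|T'(Y_j)\|_2\le Cq(t)(1-t),\qquad\|T'(Y_j)/U_j\|_2\le Cq(t)(1-t)/t.
\]
Moreover, $0\le T'(Y_j)-T'(Y_{j+1})\le\frac{E_{j+1}}{N-j}\,T'(Y_j)/U_j$, and $E_{j+1}$ is independent of $Y_j$. So this difference has $L^2$-norm at most $Cq(t)/j$.

For $S=\sum_jH_jD_j$, with $H_0=a_0=0$,
\[
\frac{\partial S}{\partial E_i}=\frac1{N-i+1}\Big[H_{i-1}T'(Y_i)+\sum_{j\ge i}H_j\big(T'(Y_{j+1})-T'(Y_j)\big)\Big].
\]
Use $T'(Y_i)\le T'(Y_{i-1})$, and $\frac N{j(N-i+1)}\le\frac1j+\frac1{N-i+1}$ for $j\ge i$. We obtain
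\[
\Big\|\frac{\partial S}{\partial E_i}\Big\|_2\le C\Big[a_{i-1}+\sum_{j\ge i}\frac{a_j}j+\frac1{N-i+1}\sum_{j\ge i}a_j\Big].
\]
By Hardy's inequality and its dual, the squares of the right-hand sides sum to at most $C\sum_ja_j^2$. The Poincar\'e inequality for independent exponential variables, $\Var S\le4\sum_i\|\partial S/\partial E_i\|_2^2$ \cite{BL}, completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Let $m=\lfloor k/4\rfloor+1$, and let $x$ be a point of the unit sphere in $\R^3$ with $(1-x_3)/2=u$. Draw $Y$ on the sphere with density proportional to $(\sin(m\Theta/2)/\sin(\Theta/2))^8$, where $\Theta$ is the angle between $x$ and $Y$. This expression is a polynomial in $\cos\Theta$ of degree at most $k$. It is at most $C\min\{m,1/\Theta\}^8$, and at least $cm^8$ for $\Theta\le1/m$. Hence $\E\Theta^2\le Ck^{-2}$ and $\E\Theta^4\le Ck^{-4}$.

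By the addition theorem for Legendre polynomials, $V_u=(1-Y_3)/2$ has density
\[
K(u,v)=\sum_{l\le k}\gamma_lP_l(u)P_l(v),\qquad|\gamma_l|\le1,\qquad\gamma_1=\E\cos\Theta.
\]
The inequalities $P_l^2\le2l+1$ and $P_l^2\le Cw^{-1/2}$ \cite[Theorem 7.3.3]{Sze} give the bounds on $K$ and $\int K^2$. Next, $\E V_u-\frac12=\gamma_1(u-\frac12)$ and $1-\gamma_1\le\E\Theta^2$. Finally, Taylor's formula in the polar angle gives $|V_u-u|\le\sqrt{w(u)}\,\Theta+\Theta^2$, which bounds the second moment.\qed

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Let $\hat Q(v)=X_{(\lceil Nv\rceil)}$ on $(0,1)$. Extend $Q$ and $\hat Q$ to $\R$ so that $Q(v)-v$ and $\hat Q(v)-v$ are odd and $2$-periodic. Both extensions are non-decreasing. Put $\hat q=\omega_h'*\hat Q$. Then $\hat q\ge0$, and $\int_0^1\hat q=1$ by symmetry.

The extension of $q$ is Lipschitz, and its derivative has variation at most $C$ per period. Since $\omega$ is even, $\|\omega_h*q-q\|_1\le Ch^2$. Let $U_1<\dots<U_N$ be the underlying uniform order statistics and $\Gamma(v)=U_{\lceil Nv\rceil}-v$. On $(0,1)$,
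\begin{equation}\label{eq:taylor}
\hat Q-Q=q\,\Gamma+O(\Gamma^2),\qquad|\E\Gamma|\le C/N,\qquad\E\Gamma^4\le C/N^2.
\end{equation}
Thus $|\E\hat Q-Q|\le C/N$, and $\|\E\hat q-q\|_1\le C(h^2+(Nh)^{-1})\le Ch^2$.

Set $\Gamma(0)=\Gamma(1)=0$. Up to $O(1/N)$, an increment of $\Gamma$ over a length at most $h$ is a centered $\operatorname{Beta}(r,N+1-r)$ variable with $r\le Nh+2$. Its variance is $O(h/N)$. Apply Bernstein's inequality for binomial variables and a union bound over pairs of order statistics. With probability at least $1-C/N$, all these increments are $O(\sqrt{h\log N/N})$ and $\|\Gamma\|_\infty=O(\sqrt{\log N/N})$.

By \eqref{eq:taylor} and the Lipschitz property of $q$, the increments of $W=\hat Q-\E\hat Q$ over lengths at most $h$ obey the same two bounds. Increments across $0$ or $1$ split into two such increments by the reflection. The remaining claims follow from
\[
\xi^{(l)}(u)=\int\omega_h^{(l+1)}(u-v)\,\big(W(v)-W(u)\big)\dd v
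\]
and $\|\omega_h^{(l+1)}\|_1\le Ch^{-l-1}$.\qed

\begin{thebibliography}{99}\small
\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43 (2011), 904--924.
\bibitem{BDS} M.~Banerjee, C.~Durot and B.~Sen. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47 (2019), 720--757.
\bibitem{BGKL} J.~Bigot, R.~Gouet, T.~Klein and A.~L\'opez. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. \emph{Electron. J. Stat.} 12 (2018), 2253--2289.
\bibitem{Bob} S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24 (1996), 35--48.
\bibitem{BL} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107 (1997), 383--400.
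\bibitem{Der} M.~M.~Derriennic. Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory} 31 (1981), 325--343.
\bibitem{DSH} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51 (2023), 1510--1533.
\bibitem{DR} L.~D\"umbgen and K.~Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli} 15 (2009), 40--68.
\bibitem{Hos} J.~R.~M.~Hosking. L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{J. Roy. Statist. Soc. Ser. B} 52 (1990), 105--124.
\bibitem{KS} A.~K.~H.~Kim and R.~J.~Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44 (2016), 2756--2779.
\bibitem{LZC} P.~Li, C.~Zhu and X.~Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300, 2026.
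\bibitem{MW} T.~Matsuda and T.-K.~L.~Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939, 2026.
\bibitem{Three} \emph{Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes.} Preprint, arXiv:2612.35086, 2026.
\bibitem{PZ} V.~M.~Panaretos and Y.~Zemel. Amplitude and phase variation of point processes. \emph{Ann. Statist.} 44 (2016), 771--812.
\bibitem{PSWG} J.~Peng, F.~Stijven, L.~Wang and P.~B.~Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.
\bibitem{Ren} A.~R\'enyi. On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} 4 (1953), 191--231.
\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
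\bibitem{VKVK} R.~K.~Vinayak, W.~Kong, G.~Valiant and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{Proc. ICML}, 2019.
\bibitem{ZhM} Y.~Zhou and H.-G.~M\"uller. Wasserstein regression with empirical measures and density estimation for sparse data. arXiv:2308.12540, 2023.
\bibitem{ZM} M.~Zobel and A.~Munk. Structure preservation of $2$-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633, 2026.
\end{thebibliography}

\end{document}
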